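# The Cost of Term-based Verification of Diagrammatic Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof by string diagram rewriting can be certified on terms by inserting the coherence equations that diagrams leave implicit. We study the cost of this translation in PROPs whose generators and rules have bounded size. A proof with $k$ steps between terms of size $N$ always has a certificate of length $O((N+k)^2\log^2(N+k))$. The length drops to $O((N+k)\log^2(N+k))$ if, in every left-hand side, each input has a path to each output. Conversely, every left-hand side that fails this condition, and has no wire running straight from an input to an output, belongs to a rule over a finite signature that requires length $(N+k)^{2-o(1)}$. For quantum circuits with a growing number of black-box gates and hypotheses about them, the nearly quadratic lower bound also holds for the number of distinct axiom instances, and for the size of equational proofs with lemmas. It does so even when all true equations between circuits without black boxes are axioms.

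## 1 Introduction

String diagrams let one apply an equation without first rearranging the surrounding expression. A term-based checker has no such freedom. Before a rule can be applied, its left-hand side must be turned into a subterm by associativity, interchange and the other coherence equations. Diagrams are generally held to shorten proofs for this reason, and it is natural to ask by how much.

The question matters for the programme of Cailler, Delorme, Perdrix and Tourret [4], who aim to certify quantum circuit equivalences by term rewriting. They give convergent rewriting systems for two classes of diagrams, as components of a future certification pipeline. Such a pipeline must translate entire proofs. If it rearranges the whole circuit before each rule application, its output is at least quadratic in general. One could hope that an incremental strategy, or the reuse of earlier work, avoids this cost.

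We show that the answer depends on the shape of the rules. A term lists its gates in a linear order compatible with the wires. Suppose that some input of a left-hand side has no path to some output. A term that isolates this left-hand side must then witness, through its order, that the rest of the diagram has no path from that output back to that input. Different matches may need very different orders, and the work of producing them cannot always be shared.

*Contributions.* We consider PROPs with generators and rules of bounded size, and diagrammatic proofs with $k$ steps between terms of size $N$. A diagram is *strongly connected* if each input has a path to each output.

- Certificates of length $O((N+k)^2\log^2(N+k))$ always exist. If all left-hand sides are strongly connected, length $O((N+k)\log^2(N+k))$ suffices (Theorem 9).
- Among left-hand sides with no wire running straight from an input to an output, this condition is exact. Every other one belongs to a rule that requires length $(N+k)^{2-o(1)}$ over a fixed finite signature (Theorem 16 and Corollary 17). The bound applies to all certificates between the two terms, whether or not they follow the given proof.
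- For quantum circuits with $O(n)$ black boxes and $n$ hypotheses about them, there are $n$-step proofs between circuits of size $n^{1+o(1)}$ that require $n^{2-o(1)}$ distinct coherence instances, and $n^{2-o(1)}$ symbols in equational logic. Granting all true equations between ordinary circuits does not help (Theorem 19).

Diagrams therefore give a polynomial speed-up over term rewriting, and its worst-case exponent is exactly two.

*Related Work.* Earlier quantitative results mostly concern the structural equations alone. Delpeuch and Vicary bound the number of exchanges needed to normalize a connected planar diagram by a cubic [7]. Sleator, Tarjan and Thurston prove a tight $n\log n$ bound for associativity and commutativity [15]. Kalampakas bounds the width of derivations between graph expressions [10], and Cailler, Delorme and Tourret evaluate automated provers on diagrammatic equivalence [5]. We know of no earlier polynomial separation between diagram rewriting and term rewriting with the same rules.

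Strong connectivity comes from the left-connected systems of Bonchi, Gadducci, Kissinger, Sobociński and Zanasi [2], where it makes matches automatically convex. Adapting an example of Power, they also observe that disjoint convex matches can interfere. Our lower bound gives a quantitative form to that interference. The tactics of Pous [13] and of TensorRocq [3] automate structural reasoning inside a proof assistant. Checking by computational reflection lies outside the proof systems considered here.

Our reduction leads to circuits of disjoint unions, or SUM circuits. Find et al. give matrices with linear-size OR circuits and SUM complexity $\Omega(n^{3/2}/\log^2 n)$ [8]. We need a nearly quadratic bound together with small rectangle covers of both the ones and the zeros, so we prove such a statement as an auxiliary result. Its proof draws on the rectangle arguments for set disjointness [1, 14] and on the counting argument of Mehlhorn and Pippenger [11, 12].

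*Outline of the Paper.* Section 2 defines diagrammatic proofs and certificates. Section 3 proves the upper bounds. Section 4 proves the lower bound and the dichotomy. Section 5 treats quantum circuits, and Section 6 concludes.

## 2 Background

### 2.1 Terms and Diagrams

A signature is a set of generators $g:n\to m$. Terms are built from generators, identities $\mathrm{id}_n$ and swaps $\sigma_{n,m}$, by sequential composition "$;$" and parallel composition $\otimes$. We do not count swaps as generators. As in [4], the *coherence equations* are the well-typed instances of the following, where $t:n\to m$ in the equations that mention its type.

$$
\begin{gathered}
\mathrm{id}_n;t=t=t;\mathrm{id}_m\qquad (t;u);v=t;(u;v)\qquad (t\otimes u)\otimes v=t\otimes(u\otimes v)\\
\mathrm{id}_{n+m}=\mathrm{id}_n\otimes \mathrm{id}_m\qquad t\otimes \mathrm{id}_0=t=\mathrm{id}_0\otimes t\\
(u_1;u_2)\otimes(v_1;v_2)=(u_1\otimes v_1);(u_2\otimes v_2)\qquad \sigma_{n,0}=\mathrm{id}_n=\sigma_{0,n}\\
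\sigma_{n,m};\sigma_{m,n}=\mathrm{id}_{n+m}\qquad (t\otimes \mathrm{id}_k);\sigma_{m,k}=\sigma_{n,k};(\mathrm{id}_k\otimes t)\\
\sigma_{n+k,m+\ell}=(\mathrm{id}_n\otimes\sigma_{k,m}\otimes \mathrm{id}_\ell);(\sigma_{n,m}\otimes\sigma_{k,\ell});(\mathrm{id}_m\otimes\sigma_{n,\ell}\otimes \mathrm{id}_k)
\end{gathered}
$$

The *diagram* $\mathcal D(t)$ has one gate for each generator occurrence in $t$. Gates have ordered ports, and the diagram has ordered inputs and outputs. Each wire runs from an input of the diagram or an output port to an output of the diagram or an input port. Diagrams are taken up to isomorphism. We use the following standard result; see [9] and [2, Theorems 25 and 27, Corollary 26].

**Proposition 1.** *Two terms are equal modulo the coherence equations if and only if they have the same diagram. A diagram is the diagram of a term if and only if it is acyclic. Both statements also hold with coloured wires.*

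Paths are directed. A wire is *bare* if it joins an input of the diagram directly to an output. A diagram is *connected* if its gates form a nonempty connected graph when directions are ignored. It is *strongly connected* if each input has a path to each output. We apply these words to terms through their diagrams.

The *size* $|t|$ is the number of nodes of $t$, plus its number of inputs, plus $\min(n,m)$ for each occurrence of a swap $\sigma_{n,m}$. Moving one wire across any number of others thus has constant size. It follows that an acyclic diagram with $N$ gates and wires has a term of size $O(N)$.

### 2.2 Diagrammatic Proofs and Certificates

A *rule* $l\to r$ is a pair of terms of the same type. A *context* $K[\cdot]$ is a term with one hole.

**Definition 2 (proofs and certificates).** Fix a set of rules.

- A *diagrammatic step* passes from $\mathcal D(K[l])$ to $\mathcal D(K[r])$, for a context $K$ and a rule $l\to r$. A *diagrammatic proof* from $t$ to $t'$ is a sequence of such steps from $\mathcal D(t)$ to $\mathcal D(t')$.
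- A *certificate* from $t$ to $t'$ is a sequence of terms, each obtained from the previous one by applying a coherence equation or a rule, in either direction, to one subterm. Its *length* is its number of steps.
- A *coherence instance* is a coherence equation with particular terms and numbers substituted for its variables.

Diagrammatic steps are exactly the convex rewriting steps of [2]. Counting distinct instances ignores both their size and the number of times they are used. A lower bound on this count therefore also bounds the number of instances from which congruence closure can derive $t=t'$.

### 2.3 Notations

We write $u\sim_c v$ if $u$ and $v$ are joined by $O(c)$ coherence steps. The next lemma accounts for routine manipulations, which we call *deformations*.

**Lemma 3.** *We have $u\sim_1 v$ in each of the following cases.*

1. *The terms $u,v$ come from two coloured terms with the same diagram and boundedly many nodes and wires, by replacing each colour with a bundle of wires and each generator with a term.*
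2. *The terms $u,v$ have no generators, boundedly many nodes, and the same diagram.*

*Proof.* In the first case there are finitely many pairs of coloured terms up to renaming. Fix a derivation for each pair by Proposition 1, and instantiate it.

In the second case, cut the list of inputs between two adjacent wires whenever $u$ or $v$ separates them, by sending them to different operands of a $\otimes$ or to different bundles of a swap. When two such wires are first separated, they lie on either side of the dividing line of that node. Each node thus causes at most one cut. Give a different colour to each of the boundedly many resulting bundles, and apply the first case. ∎

## 3 Short Certificates for Strongly Connected Rules

In this section, the arities of the generators and the sizes of the rules are bounded by a constant. A set is *small* if its cardinality is bounded in terms of that constant. We represent a diagram by a balanced term in which one gate can be moved cheaply.

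### 3.1 Merges and Named Composition

Wires receive *names* in $\{0,1\}^h$, ordered lexicographically. A set $A$ of names stands for $|A|$ wires in increasing order, and we write $\mathrm{id}_A$ and $\sigma_{A,B}$ accordingly. For a bit $b$, let $A_b=\{w: bw\in A\}$. The bundle $A$ consists of $A_0$ followed by $A_1$.

**Definition 4 (merge).** For disjoint $A,B$, the term $M(A,B)$ is an identity if $A$ or $B$ is empty. Otherwise,
$$M(A,B):=(\mathrm{id}_{A_0}\otimes\sigma_{A_1,B_0}\otimes \mathrm{id}_{B_1});(M(A_0,B_0)\otimes M(A_1,B_1)).$$
It merges $A$ and $B$ into the sorted bundle $A\cup B$. The *unmerge* $U(A,B)$ is its mirror image, obtained by reversing sequential compositions and inverting swaps.

When $A$ or $B$ is empty, the displayed equation still holds up to a deformation.

**Lemma 5.** *For pairwise disjoint sets, the following statements and their mirror images hold.*

*(a) If $A$ or $B$ is small, then $\sigma_{A,B};M(B,A)\sim_h M(A,B)$.*

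*(b) If one of $A,B,C$ is small, then*
$$(M(A,B)\otimes \mathrm{id}_C);M(A\cup B,C)\sim_h(\mathrm{id}_A\otimes M(B,C));M(A,B\cup C).$$

*(c) If one of $A\cup B$, $C\cup D$, $A\cup C$, $B\cup D$ is small, then*
$$
\begin{aligned}
&M(A\cup B,C\cup D);U(A\cup C,B\cup D)\\
&\quad\sim_h (U(A,B)\otimes U(C,D));(\mathrm{id}_A\otimes\sigma_{B,C}\otimes \mathrm{id}_D);(M(A,C)\otimes M(B,D)).
\end{aligned}
$$

*(d) If $A$ or $B$ is small, then $M(A,B)\sim_h w$ for every term $w$ with the same diagram and boundedly many nodes. Such a term exists.*

*Proof.* Let $S$ be the small set. Consider (a)–(c). If $S$ is empty, the merges and unmerges with an empty argument are identities, and the two sides differ by a deformation.

Otherwise, unfold every merge and unmerge once. The bundles with index $0$ and those with index $1$ then lie in disjoint parts of the diagram. A deformation turns each side $\Phi$ into $w;(\Phi_0\otimes\Phi_1);w'$, where $\Phi_b$ is the same expression on $A_b,B_b,\dots$. The terms $w,w'$ only regroup the boundary bundles, and are the same for both sides. Now recurse on the two factors. The recursion visits only the prefixes of names in $S$ and their children. It has $O(h)$ calls, each costing $O(1)$ steps.

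For (d), the permutation of $M(A,B)$ is a product of at most $|S|$ moves of a single wire. The recursion defining $M(A,B)$ has $O(h)$ calls. Process them bottom-up, converting each subterm into such a product by Lemma 3(2). One more deformation gives $w$.

The mirror images are proved in the same way. ∎

A *block* $f:A\to B$ is a term whose inputs and outputs are named by disjoint sets $A$ and $B$. Let $g:C\to D$ be a block that shares with $f$ only the names in $X=B\cap C$. Put $Y=C\setminus B$ and $Z=B\setminus C$. Their *named composition* is the block $f\diamond g:A\cup Y\to Z\cup D$ defined by
$$f\diamond g:=U(A,Y);\big((f;U(X,Z))\otimes \mathrm{id}_Y\big);\sigma_{|X|,|Z|+|Y|};\big(\mathrm{id}_Z\otimes(M(Y,X);g)\big);M(Z,D).$$
It connects the wires with equal names. A block is *small* if it has a small set of input and output names.

**Lemma 6.** *Let $f_1,f_2,f_3$ be blocks such that every shared name is an output of one block, an input of a later one, and absent from the third. If one of the blocks is small, then*
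$$(f_1\diamond f_2)\diamond f_3\sim_h f_1\diamond(f_2\diamond f_3).$$
*If $f$ and $g$ share no name and one of them is small, then $f\diamond g\sim_h g\diamond f$.*

*Proof.* Let $W_{ij}$ be the set of wires from $f_i$ to $f_j$, where the indices $0$ and $4$ denote the overall input and output. The two bracketings contain, respectively, the composites
$$M(W_{13}\cup W_{14},\,W_{23}\cup W_{24});U(W_{13}\cup W_{23},\,W_{14}\cup W_{24}),$$
$$M(W_{02}\cup W_{03},\,W_{12}\cup W_{13});U(W_{02}\cup W_{12},\,W_{03}\cup W_{13}).$$
Whichever block is small, Lemma 5(c) applies to both composites. After applying it, the two terms differ, up to deformation, only in how they bracket the unmerges of
$$(W_{01},W_{02},W_{03})\quad\text{and}\quad(W_{12},W_{13},W_{14}),$$
and the merges of
$$(W_{03},W_{13},W_{23})\quad\text{and}\quad(W_{14},W_{24},W_{34}).$$
Each triple contains a set incident to the small block, so Lemma 5(b) concludes.

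If $f:A\to B$ and $g:C\to D$ share no name, then $f\diamond g\sim_1 U(A,C);(f\otimes g);M(B,D)$. The second claim follows from naturality of the swap and Lemma 5(a). ∎

### 3.2 Programs and Simulation

An *instruction* is a generator, or a *dot* $\mathrm{id}_1$, with distinct names on its ports. We regard it as a small block by composing it with bounded terms that sort these names. A *program* is a sequence of instructions in which each name is produced at most once and consumed at most once, in that order if both occur. Its inputs are the names that are only consumed, and its outputs are those that are only produced.

A *tree* of a program is a bracketing of the $\diamond$-product of its instructions. All trees of a program have the same diagram, in which dots are plain wires. The empty program has the tree $\mathrm{id}_0$, which is a unit for $\diamond$ up to deformation.

We use two *operations* on programs.

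- A *move* takes one instruction across a segment with which it shares no name.
- A *replacement* exchanges a segment of bounded length for another one with the same input and output names. The two segments must have the same diagram, or have the diagrams of $\alpha;l;\beta$ and $\alpha;r;\beta$ for a rule $l\to r$ and permutations $\alpha,\beta$.

**Lemma 7.** *Let $P'$ be obtained from a program $P$ of length $p$ by $s$ operations, where $p+s\le 2^h$. Then the left-bracketed trees of $P$ and $P'$ are joined by a certificate of length $O((p+s)h^2)$.*

*Proof.* We first bound the cost of relocating one instruction $I$ in a tree of height $O(h)$. Let $T$ be the tree without $I$. A position for $I$ is a subtree $S$ of $T$ together with a side, meaning that $S$ is replaced by $I\diamond S$ or by $S\diamond I$. For $S=S_0\diamond S_1$, Lemma 6 gives
$$
\begin{aligned}
I\diamond(S_0\diamond S_1)&\sim_h(I\diamond S_0)\diamond S_1,\\
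(S_0\diamond I)\diamond S_1&\sim_h S_0\diamond(I\diamond S_1),\\
S_0\diamond(S_1\diamond I)&\sim_h(S_0\diamond S_1)\diamond I.
\end{aligned}
$$
These are the steps of the depth-first tour around $T$. The same lemma lets $I$ jump over any subtree with which it shares no name. Follow the tour from the old position to the new one, jumping over every subtree that would be traversed completely. This takes $O(h)$ applications of Lemma 6, hence $O(h^2)$ coherence steps.

Next, give each instruction of $P$ a *slot*. Each operation vacates boundedly many slots and creates boundedly many new ones at the appropriate places. Keeping the vacated slots, we obtain one linear order on $O(p+s)$ slots that is compatible with every intermediate program. Fix a balanced binary tree on these slots. Restricted to the occupied slots, it brackets every intermediate program with height $O(h)$.

A left-bracketed tree is converted into this bracketing by absorbing its instructions one at a time, with one relocation each. A move is also one relocation.

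For a replacement, relocate the instructions of the segment so that they form a subtree. All sets of names in that subtree are small, so Lemma 5(d) converts it into a term of bounded size in $O(h)$ steps. The same holds for the new segment. The two bounded terms are joined by deformations and at most one rule application. Finally, relocate the new instructions to their slots. An empty segment is represented throughout by a leaf $\mathrm{id}_0$. ∎

For terms of type $n\to m$, reserve the $n$ least names for the inputs and the $m$ greatest for the outputs. All other names are *inner*. A program with these inputs and outputs is *framed* if each input is consumed by a dot, each output is produced by a dot, and these $n+m$ dots are distinct. It is *clean* if it is framed and has no other dots.

**Lemma 8.** *For every term $t$ there is a framed program of length $O(|t|)$ whose left-bracketed tree $T$ satisfies $t\sim_{|t|h}T$. Its inner names can be taken from any prescribed set of $c|t|$ inner names, for a suitable constant $c$.*

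*Proof.* Working from the root down, split each factor $\mathrm{id}_p\otimes u\otimes \mathrm{id}_q$ with composite $u$ into two successive factors of the same form. Likewise, split each swap $\sigma_{a,b}$ into $\min(a,b)$ moves of a single wire. Each splitting is a deformation. After dropping identities and reassociating, we obtain in $O(|t|)$ steps a sequence of $O(|t|)$ layers. Each layer applies one generator or moves one wire.

Regard a wire move as a dot that consumes the wire and produces a new one at its destination. Add $n$ identity layers at the start and $m$ at the end, regarded as dots on the boundary wires, taken from the last wire to the first.

Order all wires so that the wires between any two layers appear in increasing order. This is done by inserting each new wire into the order between its neighbours. The order of the boundary dots allows the inputs to be least and the outputs to be greatest. Assign names accordingly.

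For each of the first $n$ dots $I$, Lemma 5(d) and a deformation give $\mathrm{id}_1\otimes T\sim_h T\diamond I$, where $T$ is the tree of the preceding dots. This converts $\mathrm{id}_n$ into the tree of the input dots.

Every later layer $L$ has an instruction $I:C\to D$ and a set $R$ of unaffected wires. The set $C$ is an interval of $C\cup R$, and $D$ is an interval of $D\cup R$. Lemma 5(d) and a deformation therefore give
$$L\sim_h U(C,R);\sigma_{C,R};(\mathrm{id}_R\otimes I);M(R,D).$$
Hence $T;L\sim_h T\diamond I$ for the tree $T$ constructed so far. Absorbing the layers in turn proves the lemma. ∎

We can now translate a whole diagrammatic proof.

**Theorem 9.** *Assume that generator arities and rule sizes are bounded. Let $t,t'$ have size at most $N$ and be joined by a diagrammatic proof with $k$ steps. Then they have a certificate of length*
$$O\big((k+1)(N+k)\log^2(N+k)\big).$$
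*If every left-hand side is strongly connected, they have a certificate of length*
$$O\big((N+k)\log^2(N+k)\big).$$

*Proof.* Convert $t$ and $t'$ into framed programs with disjoint sets of inner names, by Lemma 8. We count the operations needed to pass from one program to the other. Three kinds of bookkeeping are available.

- *Removing or inserting a dot* takes $O(1)$ operations. Move a non-boundary dot next to the producer of its input, or next to the consumer of its output, and absorb it by a replacement. Insertion is the reverse.
- *Changing an inner name to a fresh one* takes $O(1)$ operations. Split a dot off its producer and absorb the dot into its consumer.
- *Reordering* a program of length $p$ into any other valid order takes at most $p$ moves. Bring the instructions to their places from left to right.

We may thus start and end with clean programs, at a cost of $O(N)$ operations.

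Consider a clean program with diagram $\mathcal D(K[l])$. Insert a dot on each bare wire of this occurrence of $l$. Let $Q$ consist of these dots and the gates of $l$. Contracting $Q$ to one instruction gives the diagram of $K$, with the hole as a gate and with boundary dots. This diagram is acyclic, so some valid order makes $Q$ a segment. We reach that order with $O(N+k)$ moves. Replace $Q$ by a program for $r$, with a dot on each bare wire, and remove the new dots. The result is a clean program for $\mathcal D(K[r])$.

If $l$ is strongly connected, $O(1)$ moves suffice to gather $Q$. Every producer of an input of $Q$ has a path to every consumer of an output of $Q$. The current program therefore has a gap that comes after all these producers and before all these consumers. Take the members of $Q$ before the gap, last one first, and move them to the gap while keeping their relative order. None of them crosses a consumer of one of its outputs, so these moves are allowed. Treat the members after the gap symmetrically.

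After $k$ steps we have a clean program with diagram $\mathcal D(t')$. Renaming and reordering it takes $O(N)$ operations. In total we use $O((k+1)(N+k))$ operations in general, and $O(N+k)$ in the strongly connected case. We use $O(N+k)$ names, so Lemma 7 applies with $h=O(\log(N+k))$. ∎

## 4 Long Certificates for Rules with a Missing Path

We extract a circuit of disjoint unions from any certificate. We then construct a matrix for which such circuits are large, and encode that matrix in a small diagram.

### 4.1 Splits and Disjoint Unions

Let $A$ be an $n\times n$ Boolean matrix, and write $A_q=\{y:A_{qy}=1\}$.

**Definition 10 (SUM complexity).** A family $\mathcal F$ of subsets of $\{1,\dots,n\}$ *computes* $A$ if it contains every $A_q$, and each member with at least two elements is the disjoint union of two nonempty sets that are members or singletons. The least size of such a family is $\mathrm{SUM}(A)$.

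Introduce $3n$ generators $p_y,a_q,b_q:1\to1$, for $1\le y,q\le n$, called *marks*.

**Definition 11 (splits).** A term is *$A$-ordered* if it contains each mark exactly once and, for all $q$ and $y$,

- $p_y$ is written to the left of $a_q$ when $A_{qy}=1$;
- $p_y$ is written to the right of $b_q$ when $A_{qy}=0$.

It *exposes* $q$ if $a_q$ is written to the left of $b_q$. If both operands of a node "$;$" or $\otimes$ contain marks, the *split* of that node is the pair of their sets of marks.

We will obtain $A$-ordered terms from the following observation, which is immediate by induction on terms: *if one gate has a path to another, the first is written to the left of the second.*

**Lemma 12.** *Let $\mathcal T$ be a set of $A$-ordered terms in which every $q$ is exposed by some term. Then the terms of $\mathcal T$ have at least $\mathrm{SUM}(A)/2$ distinct splits in total.*

*Proof.* For a subterm or set of marks $M$, let $I(M)$ be the set of $y$ such that $p_y$ occurs in $M$. Call a node *active* if it has a split and contains both $a_q$ and $b_q$ for some $q$. For an active node $v$, let $P(v)$ be the set of $y$ such that $p_y$ is written to the left of the operator of $v$, in the whole term.

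Suppose that $v$ has split $(M_1,M_2)$ and contains $a_q$ and $b_q$. As the term is $A$-ordered, a mark $p_y$ outside $v$ lies to the left of $v$ exactly when $y\in A_q$. Hence
$$P(v)=\big(A_q\setminus I(M_1\cup M_2)\big)\cup I(M_1).$$
In particular, $P(v)$ depends only on the split, and not on the surrounding term.

Let $\mathcal F$ consist of the sets $I(M_1\cup M_2)$ for all splits and the sets $P(v)$ for all active nodes. It has at most two members for each split. We show that it computes $A$.

Let $u$ be a subterm with $|I(u)|\ge2$. The lowest common ancestor of its marks $p_y$ has a split, so $I(u)\in\mathcal F$. The two operands of that node divide $I(u)$ into nonempty sets which, for the same reason, are members or singletons.

Now let $v$ be active. Consider $v$ and those of its ancestors that contain $v$ in their right operand. Keep the nodes whose left operand contains some $p_y$, and list them from the root down as $v_1,\dots,v_j$. They are all active. If $u_i$ is the left operand of $v_i$, then
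$$P(v_1)=I(u_1),\qquad P(v_i)=P(v_{i-1})\sqcup I(u_i),\qquad P(v)=P(v_j).$$
If the list is empty, so is $P(v)$. Thus $P(v)$ has the required decomposition.

Finally, in a term that exposes $q$, the lowest common ancestor $v$ of $a_q$ and $b_q$ satisfies $P(v)=A_q$. ∎

**Lemma 13.** *Consider a certificate whose first term contains each mark once and whose rules contain no marks. If it uses $s$ distinct coherence instances, its terms have at most $3n+6s$ distinct splits.*

*Proof.* The first term has fewer than $3n$ splits. A step preserves the set of marks of the rewritten subterm, so the nodes outside that subterm keep their splits. A rule step therefore creates no split.

In a coherence step, the terms substituted for variables occur on both sides and keep their splits. A new split must belong to an operator of the equation itself that has a variable in each operand. There are at most three such operators on each side, and their splits are determined by the instance. ∎

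### 4.2 A Hard Matrix

A *rectangle* is a product of a set of rows and a set of columns. We need a matrix of large SUM complexity whose ones and zeros are both unions of few rectangles. Its entries will record whether certain words agree somewhere. The main point is that large rectangles of agreeing pairs contain more double agreements than agreeing pairs do on average.

Put $\varepsilon=1/40$ and $\lambda=\varepsilon^2$. For a large integer $d$, let
$$m=d/\lambda,\qquad \Omega=\{1,\dots,m\}^d,\qquad \Lambda=e^{\varepsilon^2d}.$$
For $x,x'\in\Omega$, let $Z(x,x')$ be the number of positions at which they agree.

**Lemma 14.** *Let $\mu,\nu$ be nonnegative measures on $\Omega$ with total masses $\alpha,\beta\le1$, both bounded pointwise by $\Lambda/|\Omega|$. Suppose that $Z(x,x')\ge1$ whenever $\mu(x)\nu(x')>0$. Then, for large $d$,*
$$\sum_{x,x'}\mu(x)\nu(x')\binom{Z(x,x')}{2}\ge(\alpha\beta-5\varepsilon)\lambda.$$

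*Proof.* Put $u_{jc}=\mu\{x:x_j=c\}$, $v_{jc}=\nu\{x':x'_j=c\}$ and $\theta=\varepsilon/d$. Call $(j,c)$ *heavy* if $u_{jc}\ge\theta$ and $v_{jc}\ge\theta$, and *light* otherwise. Each position has at most $1/\theta=\varepsilon m$ heavy values.

Since $Z\ge1$, we have $\sum u_{jc}v_{jc}\ge\alpha\beta$. Light pairs contribute at most $\theta\sum(u_{jc}+v_{jc})\le2\varepsilon$. Therefore
$$\sum_{(j,c)\text{ heavy}}u_{jc}v_{jc}\ge\alpha\beta-2\varepsilon.\tag{1}$$

Fix a heavy pair $(j,c)$. Let $\mu',\nu'$ be the probability distributions obtained by conditioning $\mu,\nu$ on having the value $c$ at position $j$. Each has relative entropy at most $\ln(\Lambda/\theta)\le2\varepsilon^2d$ with respect to the uniform distribution. Let $\delta_i,\delta'_i$ be the total variation distances of their $i$-th marginals from uniform. By subadditivity of entropy, Pinsker's inequality and concavity, both $\delta_i$ and $\delta'_i$ have average at most $\varepsilon$ over $i$.

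For all $u,v\ge0$,
$$uv\ge\frac1m\left(\frac1m-\Big(\frac1m-u\Big)_+-\Big(\frac1m-v\Big)_+\right).$$
Sum this over the light values at position $i$. Under $\mu'\times\nu'$, a light agreement at $i$ then has probability at least $(1-\varepsilon-\delta_i-\delta'_i)/m$. The expected number of light agreements is thus at least $(1-3\varepsilon)\lambda$.

Finally, $\binom Z2$ is at least the number of heavy agreements times the number of light ones. With (1), the required sum is at least $(\alpha\beta-2\varepsilon)(1-3\varepsilon)\lambda\ge(\alpha\beta-5\varepsilon)\lambda$. ∎

**Proposition 15.** *For every large $n$ there is an $n\times n$ Boolean matrix $A$ with $\mathrm{SUM}(A)\ge n^{2-o(1)}$, whose set of ones and set of zeros are each a union of $n^{o(1)}$ rectangles.*

*Proof.* Let $d$ be the least positive integer with $2^de^{-\varepsilon^3d^2}\le1/(4n)$. Put $T=d|\Omega|$ and $\tau=T/\varepsilon$. Then $d=\Theta(\sqrt{\log n})$, so every quantity of the form $e^{O(d\log d)}$, including $\tau$, is $n^{o(1)}$.

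Label each row and each column independently with a uniformly random list of $d$ words of $\Omega$. Let $Z_i(q,y)$ count the agreements between the $i$-th words of row $q$ and column $y$. Set
$$A_{qy}=1\iff Z_i(q,y)\ge1\text{ for all }i.$$
The ones are a union of $(dm)^d$ rectangles, obtained by choosing a position and a value of agreement for each $i$. The zeros are a union of $d|\Omega|$ rectangles, obtained by choosing an index $i$ with $Z_i=0$ and the $i$-th word of the row.

Define
$$W(q,y)=\frac1d\sum_i\binom{Z_i(q,y)}2,\qquad F(q,y)=A_{qy}\left(1-\frac{4W(q,y)}{3\lambda}\right).$$
Let $\rho$ be the probability that two uniform words of $\Omega$ agree somewhere. Then $\rho\ge\lambda-\lambda^2/2$. We claim that some choice of labels has both of the following properties.

(i) For all $B_1,\dots,B_d\subseteq\Omega$ of size at most $|\Omega|/\Lambda$, fewer than $T$ rows have their $i$-th word in $B_i$ for at least $\varepsilon d$ indices $i$. The same holds for the columns.

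(ii) $\sum_{q,y}F(q,y)\ge\rho^dn^2/5$.

For fixed sets $B_i$, a given row meets the condition in (i) with probability at most $2^d\Lambda^{-\varepsilon d}\le1/(4n)$. Some $T$ rows meet it with probability at most $4^{-T}$. There are at most $2^T$ choices of the sets. Hence (i) fails with probability at most $2^{1-T}$.

For two uniform words, $\mathbb E\binom Z2\le\lambda^2/2$. By independence,
$$\mathbb E\,F(q,y)\ge\rho^d\left(1-\frac4{3(2-\lambda)}\right)\ge0.3\,\rho^d.$$
Since $F\le1$, property (ii) has probability at least $\rho^d/10$. This exceeds $2^{1-T}$, which proves the claim. Fix such labels.

*Large rectangles of ones have negative total $F$.* Let $X\times Y$ be a rectangle of ones with $|X|,|Y|\ge\tau$. Consider the distribution of the $i$-th word of a uniform row of $X$, and let $B_i$ be the set of words of probability greater than $\Lambda/|\Omega|$. By (i), the average over $i$ of the probability of $B_i$ is at most $T/|X|+\varepsilon\le2\varepsilon$.

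Delete this mass, and do the same for $Y$. The remaining masses satisfy $\alpha_i\beta_i\ge\alpha_i+\beta_i-1$, which is at least $1-4\varepsilon$ on average. By Lemma 14, the average of $W$ on $X\times Y$ is at least $(1-9\varepsilon)\lambda>3\lambda/4$. So the sum of $F$ on $X\times Y$ is negative.

*The lower bound.* Let $\mathcal F$ compute $A$. For $Y\in\mathcal F$ with $|Y|\ge\tau$, call a row $q$ *positive for $Y$* if $Y\subseteq A_q$ and $\sum_{y\in Y}F(q,y)>0$. By the previous paragraph, fewer than $\tau$ rows are positive for $Y$.

For each $q$, start from the single part $A_q$. Whenever a part $Y$ has at least $\tau$ elements and $q$ is positive for it, replace $Y$ by its two constituents. Over all rows, this happens at most $\tau|\mathcal F|$ times. We end with at most $n+\tau|\mathcal F|$ parts, and the sum of $F$ on each is at most $\tau$. By (ii),
$$\rho^dn^2/5\le\tau(n+\tau|\mathcal F|).$$
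As $\tau$ and $\rho^{-d}$ are $n^{o(1)}$, we obtain $|\mathcal F|\ge n^{2-o(1)}$. ∎

### 4.3 Lower Bound and Dichotomy

Fix a matrix $A$ and rectangle covers as in Proposition 15. Let $H$ be the directed graph whose vertices are the marks and the rectangles, with edges
$$b_q\to R\to p_y\quad\text{for }(q,y)\text{ in a rectangle }R\text{ of zeros},$$
$$p_y\to R\to a_q\quad\text{for }(q,y)\text{ in a rectangle }R\text{ of ones}.$$
This graph is acyclic and has $n^{1+o(1)}$ edges. In it, $b_q$ reaches $p_y$ exactly when $A_{qy}=0$, and $p_y$ reaches $a_q$ exactly when $A_{qy}=1$. Consequently, *$b_q$ never reaches $a_q$.*

Given a generator $g:2\to2$, we turn $H$ into a circuit called the *scaffold*. It has one horizontal line for each vertex and each edge of $H$. Process the vertices $v$ in topological order, as follows.

1. For each edge $e$ entering $v$, apply $g$ to the lines $e$ and $v$.
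2. If $v$ is a mark, apply that mark to the line $v$.
3. For each edge $e$ leaving $v$, apply $g$ to the lines $v$ and $e$.

A wire between two gates either stays on the line of one vertex or follows an edge of $H$. Hence one mark reaches another in the scaffold exactly when it does so in $H$. Notice that $b_q$ is the first gate on its line, and $a_q$ is the last gate on its line.

**Theorem 16.** *Let $l\to r$ be a rule whose sides have different diagrams and no bare wires. Suppose that there are an input $i$ and an output $o$ such that neither side has a path from $i$ to $o$. Suppose also that*

*(a) both sides are connected, or*

*(b) $r$ is connected and has no generator in common with $l$.*

*Add a new generator $g:2\to2$ and the $3n$ marks to the signature. For this single rule and every large $n$, there are terms $t_n,t'_n$ of size $n^{1+o(1)}$ that have a diagrammatic proof with $n$ steps, while every certificate between them uses $n^{2-o(1)}$ distinct coherence instances.*

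*If all marks are replaced by one new generator, so that the signature is finite and independent of $n$, every certificate still has length at least $n^{2-o(1)}$.*

*Proof.* For each $q$, attach to the scaffold a *gadget*, which is a copy of $l$ or of $r$. Its input $i$ is fed by $a_q$, and its output $o$ feeds $b_q$. Its other inputs and outputs are on the boundary of the whole diagram. Let $G_j$ be the diagram in which the first $j$ gadgets are copies of $r$ and the others are copies of $l$.

No path crosses a gadget from $a_q$ to $b_q$, so every $G_j$ is acyclic. It remains acyclic when one gadget $q$ is contracted to a single gate, because $b_q$ does not reach $a_q$. By Proposition 1, the contracted diagram comes from a context. Thus $G_{q-1}$ rewrites to $G_q$ in one step. Choose terms $t_n,t'_n$ of size $n^{1+o(1)}$ for $G_0,G_n$.

Consider any certificate between them. The coherence equations neither copy nor erase gates, so gates can be followed along the certificate until a rule removes them. No gate of the scaffold is ever matched by the rule. Since $l$ and $r$ have no bare wires, a rule step affects only wires incident to matched gates. The scaffold therefore persists, and every term of the certificate is $A$-ordered.

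We show that every $q$ is exposed. In case (a), let $u$ be a side with the least number of gates. In case (b), let $u=r$. Read the certificate from the end at which all gadgets are copies of $u$.

Some rule step must match a gate of gadget $q$. Otherwise this gadget and all its attachments would persist. In case (a) this would give $\mathcal D(l)=\mathcal D(r)$, and in case (b) it would put generators of $r$ into $G_0$.

Take the first such step. At that moment the gadget is still a copy of $u$, attached only to $a_q$, $b_q$ and the boundary. The matched side is connected and has at least as many gates as $u$; in case (b), this is because it must be $r$. The match is therefore the whole gadget. The rewritten subterm contains no marks, but it contains a gate fed by $a_q$ and a gate feeding $b_q$. So $a_q$ is written to its left and $b_q$ to its right, and this term exposes $q$.

If the certificate uses $s$ distinct coherence instances, Lemmas 12 and 13 give $3n+6s\ge\mathrm{SUM}(A)/2$. Hence $s\ge n^{2-o(1)}$.

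For the last statement, take a certificate in which all marks have been identified. Restore the marks in its first term and follow them through the steps. This gives a marked certificate of the same length. Each mark lies on a line of the scaffold that reaches the boundary, and these lines persist. The marks therefore end at their places in $G_n$, and the bound just proved applies. ∎

Together with Theorem 9, this classifies the left-hand sides.

**Corollary 17.** *Let $l$ be a term with no bare wire. Consider diagrammatic proofs with $k$ steps, between terms of size at most $N$, that use a single rule $l\to r$.*

- *If $l$ is strongly connected, then for every $r$ and every finite signature they have certificates of length $O((N+k)\log^2(N+k))$.*
- *Otherwise, for some $r$ and some finite signature, the worst-case length of a shortest certificate is $(N+k)^{2\pm o(1)}$, as a function of $N+k$.*

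*Proof.* The upper bounds are Theorem 9. Suppose that $l$ has no path from input $i$ to output $o$. Build $r$ from three new generators. The first has no inputs and two outputs. The second consumes one of these outputs and produces $o$. The third consumes the other one, together with all inputs of $r$, and produces the remaining outputs. Theorem 16(b) applies. ∎

**Example 18.** The cancellation rule $\mathrm{CNOT};\mathrm{CNOT}\to\mathrm{id}_2$ has a strongly connected left-hand side, so its proofs have quasi-linear certificates. Now let $C=(\mathrm{CNOT}\otimes\mathrm{id}_1);(\mathrm{id}_1\otimes\mathrm{CNOT})$, and consider the true circuit identity
$$(X\otimes\mathrm{id}_2);C\;\longrightarrow\;C;(X\otimes X\otimes X).$$
Both sides are connected, and neither has a path from the third input to the first output. As a one-rule theory, it requires nearly quadratic certificates. Taking $g=\mathrm{CZ}$ and using $T$ for the marks, the hard instances are ordinary circuits over $\{X,\mathrm{CNOT},\mathrm{CZ},T\}$.

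## 5 Certificates for Quantum Circuits with Black Boxes

A practical checker has more at its disposal than the rules of the given proof. It may know a complete equational theory of circuits, such as that of [6], and it may prove lemmas with variables. We show that the lower bound survives both additions when the circuits contain black boxes.

Let $\Gamma$ be a set of unitary gates on qubits that contains the Toffoli gate. Let $\mathcal E$ be the set of *all* equations between terms over $\Gamma$ that denote the same unitary. The black boxes are the marks, together with further generators $a'_q,b'_q:1\to1$. The *hypotheses* are the $n$ rules
$$a_q\otimes b_q\longrightarrow a'_q\otimes b'_q.$$

An *equational proof* is a sequence of equations between terms with typed variables. Each line is an instance of an axiom, or follows from earlier lines by reflexivity, symmetry, transitivity, congruence or substitution. Lines may be reused freely. The *size* of the proof is the total number of symbols in its lines.

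**Theorem 19.** *For every large $n$ there are circuits $t_n,t'_n$ of size $n^{1+o(1)}$, made of Toffoli gates and black boxes, that have a diagrammatic proof with $n$ steps from the hypotheses and satisfy the following.*

1. *Every certificate between them from the hypotheses and $\mathcal E$ uses $n^{2-o(1)}$ distinct coherence instances.*
2. *Every equational proof of $t_n=t'_n$ from the hypotheses, $\mathcal E$ and the coherence equations has size at least $n^{2-o(1)}$.*

*Proof.* Give each edge $e=(v,w)$ of $H$ an additional control line $c_e$. In the scaffold, replace the two gates of this edge by Toffoli gates. The first has controls $v,c_e$ and target $e$. The second has controls $e,c_e$ and target $w$. Reachability between marks is unchanged. Let $t_n$ be a term for this circuit, and let $t'_n$ be the same term with every $a_q,b_q$ primed.

Neither of $a_q,b_q$ reaches the other, so they can be contracted to one gate without creating a cycle. Each hypothesis thus applies in one diagrammatic step. From now on we ignore primes when speaking of marks and splits.

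*Every term provably equal to $t_n$ is $A$-ordered.* Such a term contains each mark once. *Open* its diagram by deleting each mark, turning the wire that entered it into a new output and the wire that left it into a new input. The opened diagram denotes a unitary, with the new wires indexed by the marks. Coherence steps and hypotheses leave the opened diagram unchanged. An equation of $\mathcal E$ replaces a subcircuit by one with the same unitary. The unitary of the opened diagram is therefore invariant.

Let $v\to R\to w$ be a path in $H$ between two marks. In the opened scaffold, set the control lines of these two edges to $1$, the new input at $v$ to a bit $z$, and all other inputs to $0$. The new output at $w$ then carries $z$.

In a unitary circuit on a product input, the state of an output qubit depends only on the inputs that have a path to it. So $v$ reaches $w$ in every term provably equal to $t_n$. This proves the claim.

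*Proof of 1.* Every hypothesis must be used, since no other axiom removes $a_q$. A term to which hypothesis $q$ is applied exposes $q$. The proof of Lemma 13 still applies, except that hypothesis $q$ may contribute the split $(\{a_q\},\{b_q\})$. With $s$ distinct coherence instances, Lemma 12 gives $4n+6s\ge\mathrm{SUM}(A)/2$.

*Proof of 2.* Discard the lines that do not contribute to the conclusion. For each remaining line other than the last, choose one inference that uses it as a premise. Every derivable equation has the same variables and the same marks on both sides.

Working backwards, we assign to each line $u=v$ a context $K$ and a substitution $\eta$ by variable-free terms, such that $K[u\eta]$ and $K[v\eta]$ are provably equal to $t_n$. The last line receives the empty context. Suppose that the conclusion of the chosen inference has received $(K,\eta)$.

- For symmetry or transitivity, give the premise the same pair.
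- For a substitution $\zeta$, give it the context $K$ and the substitution $\zeta$ followed by $\eta$.
- For a congruence with conclusion $u_1\circ u_2=v_1\circ v_2$, where $\circ$ is either composition, keep $\eta$. Give the first premise the context $K[[\cdot]\circ u_2\eta]$, or the second the context $K[u_1\eta\circ[\cdot]]$.

Let $\mathcal T$ be the set of all resulting terms $K[u\eta]$ and $K[v\eta]$. They are $A$-ordered. Each hypothesis occurs as a line, so every $q$ is exposed by a term of $\mathcal T$.

In the two terms assigned to a premise, the splits in the context and in the substituted terms already occur in a term assigned to the chosen conclusion. Each line therefore contributes at most as many new splits as it has operator symbols. The number of splits in $\mathcal T$ is at most the size of the proof, and Lemma 12 concludes. ∎

## 6 Conclusion

For PROPs with generators and rules of bounded size, translating diagrammatic proofs into term rewriting has worst-case exponent exactly two. Strongly connected left-hand sides bring the cost down to quasi-linear, and among left-hand sides without bare wires they are the only ones that do so for every right-hand side. The obstruction comes from the order in which a term lists its gates, so no choice of normal form or rewriting strategy removes it. A certification pipeline can avoid it by using strongly connected rules, or by checking the other steps with means beyond equational logic.

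The lower bounds are asymptotic, and their instances come from a probabilistic construction. The bounds on distinct instances and on proofs with lemmas use a growing number of generators; over a fixed finite signature we have bounded only the length of certificates. Theorem 19 needs black boxes, and leaves open the cost of a complete theory on circuits without them. Our constructions also use swaps throughout, so the corresponding question for PROs remains open.
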